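\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\logloss}{\textsc{LLoss}}
\newcommand{\E}{\mathbb{E}}

\title{Adaptive Label Inference from Log-loss Scores\\ at the Optimal Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that scores submissions by their log-loss on $N$ hidden labels can clip the predictions, perturb the scores, and limit the number of submissions. We determine, up to a constant factor, when these measures stop an adversary from recovering all the labels. With $K$ classes and $M$ scores, each with error at most $\tau$, the logit range that the adversary needs is
$\Theta\big(\tau K^{N/M}N^{1/(2M)}\sqrt M\big)$,
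for every fixed $K$ and all $2\le M\le(2-\varepsilon)N/\log_KN$. Our attack runs in polynomial time and works for every labeling and every choice of the errors. It is adaptive, and it beats every non-adaptive attack by a factor $\Omega\big((N/M)^{1/2-1/(2M)}\big)$. For one query the question is the distinct subset sums problem of Erd\H{o}s, whose order of magnitude is unknown. Our result settles its counterpart for several queries. For example, two successive weighings identify any subset of $N$ items with integer weights of order $2^{N/2}/N^{3/4}$, and this order is optimal.
\end{abstract}

\section{Introduction}
Competitions and hidden benchmarks usually answer a submission with a single number, which is often the log-loss of the submitted predictions.

\begin{definition}[Log-loss score and logit range]
Let $\sigma\in\{0,\dots,K-1\}^N$ be a labeling, and let $\mathbf u$ be an $N\times K$ matrix with positive entries whose rows sum to one. The score of $\mathbf u$ is
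$\logloss(\mathbf u;\sigma)=-\frac1N\sum_{i=1}^N\ln u_{i,\sigma_i}$.
Its \emph{logit range} is $\max_{i,c,c'}\ln(u_{i,c}/u_{i,c'})$.
\end{definition}

\citet{A21} showed that such scores reveal all the labels, even when each score is perturbed by up to $\tau$. With $M$ queries and binary labels, their attack uses a logit range of order $2^{N/M}N\tau$. They asked whether smaller numbers would do. The answer decides whether the usual defenses work, because a server that clips probabilities at $e^{-B}$ limits the logit range to $B$.

\begin{definition}
$B^*(N,M,\tau)$ is the infimum of all $B$ for which a deterministic adversary can recover every labeling from $M$ queries of logit range at most $B$, when each score has an arbitrary error of magnitude at most $\tau$. A query may depend on the earlier answers.
\end{definition}

\noindent\textbf{Overview of Our Results.} Our main result determines this quantity.

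\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, all $\tau>0$ and all $2\le M\le(2-\varepsilon)N/\log_KN$,
\[
B^*(N,M,\tau)=\Theta\Big(\tau\,K^{N/M}\,N^{1/(2M)}\sqrt M\Big),
\]
with constants depending only on $K$ and $\varepsilon$.
\end{theorem}

The upper bound is attained in polynomial time (Theorem~\ref{thm:upper}). The lower bound holds even if the server merely rounds its scores and the adversary need only succeed on half of the labelings (Theorem~\ref{thm:lower}). Table~\ref{tab:overview} compares the result with earlier bounds. It has three consequences.

\begin{enumerate}
\item[\textbf{(i)}] \emph{Precision.} The number of bits per score at which all the labels leak is
\[
\log_2\frac{B^*}\tau=\frac NM\log_2K+\frac12\log_2M+\frac{\log_2N}{2M}+O(1).
\]
The main terms decrease by at least $N/(M(M+1))-1$ when $M$ increases by one. So for given $B$ and $\tau$, the formula determines the least number of queries to within one, as long as that number is at most a small multiple of $\sqrt N$.

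\item[\textbf{(ii)}] \emph{Interaction.} An average of $N$ losses is concentrated, and this costs every non-adaptive attack $\frac12\log_2N$ bits of \emph{each} score. For fixed $M$, an adaptive adversary pays this cost only once. A server that calibrates its noise against non-adaptive attacks therefore adds too little, by a polynomial factor in $N$.

\item[\textbf{(iii)}] \emph{Subset sums.} Suppose that a weighing assigns integer weights in $[-b,b]$ to $N$ items and returns the total weight of a hidden subset. For $M$ as in the theorem, the least $b$ for which $M$ successive weighings always identify the subset is $\Theta\big(2^{N/M}N^{-1+1/(2M)}\sqrt M\big)$. For two weighings it is $\Theta(2^{N/2}/N^{3/4})$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Logit range for recovering $N$ binary labels from a fixed number $M\ge2$ of noised scores, in units of $\tau2^{N/M}$.}
\label{tab:overview}
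\smallskip
\begin{tabular}{|l|c|l|}
\hline
\textbf{Attack} & \textbf{Logit range} & \textbf{Reference}\\ \hline\hline
Powers of two on $M$ blocks & $O(N)$ & \citet{A21}\\ \hline
Alexeev's sum-distinct sets on $M$ blocks & $O(N^{2/3})$ & see \citet{Ch26}\\ \hline
Every non-adaptive attack & $\Omega(N^{1/2})$ & variance bound, cf.\ \citet{CDD23}\\ \hline\hline
Our attack & $O(N^{1/(2M)})$ & Theorem~\ref{thm:upper}\\ \hline
Every attack & $\Omega(N^{1/(2M)})$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

For $M\ge(2+\varepsilon)N/\log_KN$, classical coin weighing gives $B^*=\Theta(N\tau)$ (Section~\ref{sec:ext}). The cases that we do not settle are thus the transition $M=(2+o(1))N/\log_KN$ and the single query, where we do not improve the known bounds.

\medskip
\noindent\textbf{Overview of Our Techniques.} An attack that matches the lower bound may waste only $O(1)$ bits per score, even on the worst labeling. We combine three constructions.
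\begin{itemize}
\item \emph{Cloning.} One query leaves a label unknown but turns many other labels into known copies of it. In the next query the copies add up coherently, so the score is no longer concentrated. Making the copies wastes only $O(1)$ bits, however many there are.
\item \emph{Short and nearly independent lists.} The first query has no copies to work with. We design it so that every answer leaves a short list of candidates, all but $O(1)$ of which are linearly independent. The second query can then place the candidates in a range only a constant factor longer than the list.
\item \emph{Batching.} When $M$ is large there are too few copies to go around. A Hadamard transform shares them among the queries of a batch.
\end{itemize}

\section{Problem Definition and Setting}
All our attacks are described in terms of integer-valued additive functions of the labels.

\begin{definition}
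A \emph{form} is a function $F(\sigma)=\sum_iw_i(\sigma_i)$ with tables $w_i:\{0,\dots,K-1\}\to\mathbb Z$. Its \emph{height} $\|F\|$ is the largest change in $F$ caused by changing one label. A \emph{record of size $Q$} is a form whose values all lie in $\{0,\dots,Q-1\}$.
\end{definition}

A record of size $Q$ has height less than $Q$. Records $V_1,V_2$ of sizes $Q_1,Q_2$ can be \emph{concatenated} into the record $V_1+Q_1V_2$ of size $Q_1Q_2$, which determines both. In particular, $n$ labels can be read as the base-$K$ digits of a number, which is a record of size $K^n$.

\begin{lemma}\label{lem:read}
A form of height at most $b$ can be evaluated exactly with one query of logit range at most $3N\tau b$.
\end{lemma}
\begin{proof}
Take $u_{i,c}$ proportional to $\exp(-3N\tau w_i(c))$. The score is $3\tau F(\sigma)$ plus a known constant. The answer therefore gives the integer $F(\sigma)$ to within $1/3$.
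\end{proof}

\noindent\textbf{Model of Computation.} The adversary computes with integers and submits the logits of Lemma~\ref{lem:read}. Running times count bit operations on these integers. The lemma tolerates an additional error of $\tau/4$ in each $\ln u_{i,c}$, so logits of range $B$ need only $\log_2(B/\tau)+O(1)$ bits.

\medskip
\noindent\textbf{Threat Model.} As in \citet{A21}, the adversary knows $N$, $K$ and $\tau$, and must recover all the labels. The errors may depend on the labels and on the whole interaction.

\medskip
\noindent\textbf{Related Work.} Attacks on a log-loss oracle begin with \citet{W18}. \citet{A21} handled noise by means of sets with distinct subset sums, and \citet{A22} extended this to more classes and other losses. The attacks in these last two papers are non-adaptive.

For $K=2$ and $M=1$, the ratio $B^*/(2N\tau)$ is the least possible maximum of $N$ positive reals whose subset sums are at least one apart. The Erd\H{o}s--Moser bound for this quantity is $\Omega(2^N/\sqrt N)$ \citep{E56}, and only its constant has been improved \citep{DFX21,Ch26}. The single-query optimality claim of \citet{A21} relies on a bound of $\Omega(2^N)$. That bound was a conjecture of Erd\H{o}s, and it has since been disproved \citep{AB26}. A construction of Alexeev gives $O(2^N/N^{1/3})$, as reported by \citet{Ch26}. Several non-adaptive queries correspond to vectors with distinct subset sums, for which \citet{CDD23} and \citet{G26} give lower bounds of order $2^{N/M}/\sqrt N$. With bounded weights the problem becomes coin weighing \citep{L65,CM66}.

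We use several known ideas. Lemma~\ref{lem:batch} adapts the coin weighing construction of \citet{L65}, in the Fourier form of \citet{B09}. That feedback lets independent senders become correlated and add coherently is the principle behind the Gaussian multiple-access codes of \citet{O84} and \citet{K02}. Those codes have long blocks and vanishing error, whereas we need zero error from as few as two answers. Forming a list and then separating it interactively goes back to \citet{Or90}, and our greedy placement resembles that of \citet{TY79}. The appendix uses derived characters in the manner of \citet{TZ12}, and a potential argument in the style of \citet{SV13}.

\medskip
\noindent\textbf{Additional Notation.} We write $\log$ for $\log_K$, and $[\,\cdot\,]$ for an indicator. Digit $j$ of an integer $x$, possibly negative, is $x_j=\lfloor x/K^j\rfloor\bmod K$. Implied constants may depend on $K$ and $\varepsilon$.

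\section{Label Inference from Two Scores}\label{sec:two}
Two records of size $K^\beta$ reveal $2\beta$ labels. In this section we build the tools that let two forms of height $O(K^\beta)$ reveal $2\beta+\frac32\log\beta-O(1)$ labels. The second form gains $\log\beta$ of the extra labels and the first gains $\frac12\log\beta$.

\subsection{Cloning Labels for the Second Query}

\begin{lemma}\label{lem:clone}
Let $\zeta$ be a label, and let $x$ be a number whose digits are $3n$ other labels. Put $q=\sum_{j=0}^{n-1}K^{2j+1}$. Then $V=x+q\zeta$ is a record of size $K^{3n}(1+K^{-n})$. Given its value $v$, one can efficiently compute a form on the digits of $x$, of height at most $2K$, that equals $n\zeta$ whenever $V=v$.
\end{lemma}
\begin{proof}
The size bound holds because $q(K-1)<K^{2n}$. For each $j<n$ we express $\zeta$ as a form of height at most $2K$ on the digits $x_{2j},x_{2j+1}$ of $x=v-q\zeta$. These pairs of digits are disjoint, so the sum of the $n$ forms proves the lemma.

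Let $P=K^{2j+1}$ and $q'=\sum_{i<j}K^{2i+1}$, so that $q'(K-1)<P/K$. The borrow
\[
s(\zeta)=\lfloor v/P\rfloor-\lfloor(v-q'\zeta)/P\rfloor
\]
lies in $\{0,1\}$, is nondecreasing in $\zeta$, and vanishes at $0$. Moreover,
\[
x_{2j+1}\equiv\lfloor v/P\rfloor-\zeta-s(\zeta)\pmod K.
\]
If $s(K-1)=0$, then $\zeta$ is a function of $x_{2j+1}$, and we are done.

Otherwise $v\bmod P<P/K$. Then $x\bmod P$ lies in $[0,P/K)$ when $s(\zeta)=0$ and in $(P-P/K,P)$ when $s(\zeta)=1$. Hence $x_{2j}=(K-1)s(\zeta)$. Since $\zeta+s(\zeta)$ increases strictly from $0$ to $K$, the digit $x_{2j+1}$ distinguishes all values of $\zeta$ except $0$ and $K-1$. At both of these, $\zeta-x_{2j}=0$. So $\zeta-x_{2j}$ is a function of $x_{2j+1}$ with values in $(-K,K)$, as required.
\end{proof}

As an example, take $K=n=2$, so that $q=10$, and suppose that $v=24$. In binary, $x=011000$ if $\zeta=0$ and $x=001110$ if $\zeta=1$. The adversary does not know $\zeta$, but it knows that $x_1+x_2=2\zeta$.

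\begin{lemma}[Amplifier]\label{lem:amp}
Let $\gamma\ge1$ and $a=3(K^\gamma-1)/(K-1)$. There is a record $A$ of size $K^{a+1}$ on $a+\gamma$ labels with the following property. Given the value of $A$, one can efficiently compute a form $Z$ of height at most $2K$ on these labels whose value then reveals all of them.
\end{lemma}
\begin{proof}
For $0\le l<\gamma$, apply Lemma~\ref{lem:clone} with $n=K^l$ to a label $\zeta_l$, using disjoint sets of labels. Let $A$ be the concatenation of these records. Its size is at most $K^a\prod_{l\ge0}(1+2^{-2^l})=2K^a$. The sum $Z$ of the forms given by the lemma equals $\sum_lK^l\zeta_l$. It reveals every $\zeta_l$, and then $A$ reveals the remaining labels.
\end{proof}

Thus an amplifier occupies at most $4K^\gamma$ digits of one answer, and it lets a later answer be $\gamma$ digits longer than its weights.

\subsection{Reaching the Variance Bound with the First Query}
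A fixed form of height $b$ on $O(m)$ labels typically takes only $O(b\sqrt m)$ values. The next theorem extracts that much information on \emph{every} labeling, up to $O(1)$ bits. It is proved in Appendix~\ref{app:first}.

\begin{theorem}\label{thm:first}
For every sufficiently large $m$ there are positive integers $\alpha,\rho,n_0\le3m$ with
\[
n_0\ge\alpha+\rho+\tfrac12\log m-O(1),
\]
and a random form $F$ of height at most $K^\alpha$ on $n_0$ labels, for which the following holds with probability at least $1-3K^{-m}$. For every value of $F$, there are a prime $p\le K^\rho$ and a form $R$ of height less than $p$ on these labels such that this value and $R\bmod p$ determine all $n_0$ labels. Sampling $F$, finding $p$ and $R$, and decoding take time polynomial in $m$.
\end{theorem}

The two-query attack first asks for $P_1+K^{\beta-\alpha}F$, where the record $P_1$ contains an amplifier. It then asks for $R+p(P_2+K^{\beta-\rho}Z)$, where the record $P_2$ consists of further labels. We analyze it as the case $M=2$ of the general attack.

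\section{Label Inference from Many Scores}

\subsection{$\tau$-Robust Label Inference with Polynomial-time Adversary}
Evaluating many forms together lets further labels be read at no cost in height.

\begin{lemma}\label{lem:batch}
Let $k=2^d$, and suppose we are given $k$ forms of height at most $b$ on disjoint sets of labels. Then there are $k$ forms of height at most $\max(b,K)$ whose values efficiently determine the values of the given forms and at least $\frac k2\log k-k$ further labels.
\end{lemma}
\begin{proof}
Index the given forms as $W_S$, for $S\subseteq\{1,\dots,d\}$. For each $S$ and each $0\le r<\lfloor|S|\log2\rfloor$, take a new label $\sigma_{S,r}$ and a family $\mathcal A_{S,r}$ of $K^r$ subsets of $S$. The average size of $S$ is $d/2$, so the number of new labels is as claimed. For $J\subseteq\{1,\dots,d\}$, put
\[
Y_J=\sum_S(-1)^{|J\cap S|}\Big(W_S+\sum_r[J\cap S\in\mathcal A_{S,r}]\,\sigma_{S,r}\Big).
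\]
Each label occurs in one summand, which gives the height bound.

Consider $\sum_{J\subseteq S}(-1)^{|J|}Y_J$. The summand of $Y_J$ indexed by $S'$ depends on $J$ only through $J\cap S'$, so it cancels unless $S'\supseteq S$. The summand indexed by $S$ contributes
$2^{|S|}W_S+\sum_rK^r\sigma_{S,r}$, and the last sum lies in $[0,2^{|S|})$. We can therefore recover $W_S$ and the $\sigma_{S,r}$ in order of decreasing $|S|$.
\end{proof}

We now describe the attack. Let $d$ be the largest integer with $2^d-1\le M$. Split the queries into batches of sizes $1,2,\dots,2^{d-1}$, followed by the binary expansion of $M-2^d+1$ in decreasing order. The sizes $k_1,k_2,\dots$ satisfy $k_1=1$ and $k_{i+1}\le2k_i$. Each size occurs at most twice, so
\begin{equation}\label{eq:schedule}
\sum_ik_i\log_2\frac M{k_i}\le2\sum_{j<d}2^j(d+1-j)\le6\cdot2^d\le9M.
\end{equation}

Let $\beta$ be a large integer. Apply Theorem~\ref{thm:first} with $m=\lfloor\beta/6\rfloor$, and use amplifiers with $\gamma=\lfloor\log(\beta/16)\rfloor$. Batch $i$ evaluates $k_i$ forms, which we call \emph{words}:
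\begin{equation}\label{eq:words}
\begin{array}{lll}
P+K^{\beta-\alpha}F, & P\text{ of size }K^{\beta-\alpha}, & \text{for the word of the first batch};\\[2pt]
R+p\,(P+K^{\beta-\rho}Z), & P\text{ of size }K^{\beta-\rho}, & \text{for one word of the second batch};\\[2pt]
P+K^\beta Z, & P\text{ of size }K^\beta, & \text{for every other word}.
\end{array}
\end{equation}
Each word has its own record $P$, on labels not used before. The records of batch $i$ contain $k_{i+1}$ amplifiers in total, at most two in each (and none in the last batch). Their remaining digits are single labels. The amplifiers fit because $\alpha,\rho\le\beta/2$ and $a+1\le\beta/4$. Each word after the first takes its $Z$ from its own amplifier in the preceding batch.

\begin{algorithm}[t]
\caption{Adaptive Label Inference with Bounded Error (Polynomial Adversary)}
\label{alg:attack}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, number of queries $M\ge2$, error bound $\tau$
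\STATE Choose $\beta$ by \eqref{eq:beta}, and sample $F$ from Theorem~\ref{thm:first}.
\FOR{each batch $i=1,2,\dots$}
\STATE Build $k_i$ words as in \eqref{eq:words}, and combine them with further labels by Lemma~\ref{lem:batch}.
\STATE Evaluate the resulting $k_i$ forms by Lemma~\ref{lem:read}, and decode the words.
\STATE For each amplifier just read, compute its form $Z$ by Lemma~\ref{lem:amp}.
\STATE If $i=1$, compute $p$ and $R$ from the value of $F$.
\ENDFOR
\STATE \textbf{Return} the decoded labels.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~\ref{alg:attack} runs in polynomial time and makes $M$ queries of logit range $O(\tau K^{N/M}N^{1/(2M)}\sqrt M)$. With probability $1-e^{-\Omega(N/M)}$ over the choice of $F$, it is correct for all labelings and all errors simultaneously.
\end{theorem}
\begin{proof}
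Fix a form $F$ satisfying the conclusion of Theorem~\ref{thm:first}. The parts of a word use disjoint sets of labels, so every word has height at most $2K^{\beta+1}$. The words of one batch also use disjoint sets of labels, so Lemma~\ref{lem:batch} applies.

Division with remainder splits a word of the first or third kind into its two parts. For the word of the second kind, reduction modulo $p$ gives $R\bmod p$. This reveals the $n_0$ labels of Theorem~\ref{thm:first}, and hence $R$ itself. We subtract $R$, divide by $p$, and split the rest as before. Every amplifier is resolved by its $Z$ in the next batch. So all the labels in use are recovered.

We now count these labels. The records $P$ have $M\beta-\alpha-\rho$ digits in total. Each of the $M-1$ amplifiers occupies $a+1$ digits and holds $a+\gamma$ labels. By \eqref{eq:schedule}, batching adds at least $\frac M2\log M-6M$ labels. The total is therefore at least
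\[
M\beta+(n_0-\alpha-\rho)+(M-1)(\gamma-1)+\tfrac M2\log M-6M
\;\ge\; M\beta+\big(M-\tfrac12\big)\log\beta+\tfrac M2\log M-c_1M,
\]
where $c_1>0$ depends only on $K$. Write $r=N/M$, and set
\begin{equation}\label{eq:beta}
\beta=\Big\lceil r-\big(1-\tfrac1{2M}\big)\log r-\tfrac12\log M+c_1+\log(4/\varepsilon)\Big\rceil.
\end{equation}
The hypothesis on $M$ gives $\frac12\log M\le\frac12\log N\le(1-\varepsilon/2)r$. So for large $N$ we have $\beta\ge\varepsilon r/4$, and $\beta$ is as large as Theorem~\ref{thm:first} requires. Substituting $\log\beta\ge\log r-\log(4/\varepsilon)$ shows that the total is at least $N$. We fix any surplus labels to $0$, so that their tables contribute known constants.

Finally, the height is $O(K^rr^{-1+1/(2M)}M^{-1/2})$, and Lemma~\ref{lem:read} multiplies it by $3N\tau=3rM\tau$.
\end{proof}

\subsection{Optimality of Adaptive $\tau$-Robust Inference}
The first score can be predicted from its mean, and each later score from a sample of $M$ labels. Only the prediction errors can carry further information.

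\begin{theorem}\label{thm:lower}
Let $1\le M\le N$, and let the server round each score to the nearest multiple of $2\tau$. Suppose that a possibly randomized adversary recovers a uniformly random labeling with probability at least $1/2$, using $M$ queries of logit range at most $B$. Then
\[
\max(B,\tau\sqrt N)\ge\frac{\tau\,K^{N/M}N^{1/(2M)}\sqrt M}{1000K}.
\]
If the adversary is non-adaptive, then $\max(B,\tau\sqrt N)\ge\tau K^{N/M}\sqrt N/1000$.
\end{theorem}
\begin{proof}
We may increase $B$ so that $B\ge\tau\sqrt N$, and fix the adversary's coins. The $j$th score is $\ell_j=o_j+\frac1N\sum_i\omega_{j,i}(\sigma_i)$, where the query determines $o_j$ and the tables $\omega_{j,i}$, whose values lie in $[0,B]$. Draw indices $i_1,\dots,i_M$ uniformly, independently of each other and of $\sigma$. Define
\[
\hat\ell_1=\E\,\ell_1,\qquad
\hat\ell_j=o_j+\frac1M\sum_{s=1}^M\omega_{j,i_s}(\sigma_{i_s})\quad(j\ge2).
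\]
The labels are independent, so $\E|\ell_1-\hat\ell_1|\le B/(2\sqrt N)$. Conditioning on $\sigma$ fixes all the queries, so $\E|\ell_j-\hat\ell_j|\le B/(2\sqrt M)$ for $j\ge2$.

Let $d_j$ be the difference between the integers nearest to $\ell_j/(2\tau)$ and $\hat\ell_j/(2\tau)$. Then $\E|d_j|\le D_j$, where $D_1=5B/(4\tau\sqrt N)$ and $D_j=5B/(4\tau\sqrt M)$ for $j\ge2$. By Markov's inequality, $\sum_j|d_j|/D_j\le4M$ with probability at least $3/4$. Hence, for some fixed sample, at least $K^N/4$ labelings satisfy this inequality and are recovered.

Such a labeling is determined by its sampled labels and by $(d_1,\dots,d_M)$, since these let us replay the attack one query at a time. The number of integer vectors satisfying the inequality is at most
$e^{4M}\prod_j\sum_{d\in\mathbb Z}e^{-|d|/D_j}\le e^{4M}\prod_j3D_j$. Therefore
\[
K^N/4\le\big(\tfrac{15}4e^4KB/\tau\big)^MN^{-1/2}M^{-(M-1)/2}.
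\]
Taking $M$th roots and using $M^{1/(2M)}<1.21$ proves the first claim. For a non-adaptive adversary, drop the sample and take $\hat\ell_j=\E\,\ell_j$ and $D_j=D_1$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fixing a good $F$ in Theorem~\ref{thm:upper} gives the upper bound. Since $K^{N/M}\ge N^{1/(2-\varepsilon)}$, the bounds in Theorem~\ref{thm:lower} exceed $\tau\sqrt N$ for large $N$, and so they apply to $B$ itself.
\end{proof}

Consequence (iii) follows as well. Our attack uses only forms, and by Lemma~\ref{lem:read} every weighing strategy gives an attack with $B=3N\tau b$.

\subsection{Extension to Other Settings}\label{sec:ext}
\noindent\textbf{Two Rounds.} For fixed $M$, take $\gamma=\lfloor\log(\beta/(8M))\rfloor$. All $M-1$ amplifiers then fit into the first word, and the remaining words can be submitted together without batching. Only the constant factor changes.

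\medskip
\noindent\textbf{More Queries.} If $M\ge(2+\varepsilon)N/\log N$, then Lemma~\ref{lem:batch} with all $W_S=0$ and the schedule \eqref{eq:schedule} already read $N$ labels, so $B^*\le3KN\tau$. Conversely, $B^*\ge2N\tau$ for every $M$. Indeed, below that range the server can always report the midpoint of the scores of two fixed labelings that differ in one label.

\medskip
\noindent\textbf{Other Losses.} For binary labels, the proofs use only that the score is an average of per-example losses, and that the difference between an example's two possible losses can be set to any value in $[-B,B]$. For the Brier loss $(u_i-\sigma_i)^2$ this holds with $B=1$. So for $M$ as in Theorem~\ref{thm:main}, the noise threshold for recovering all the labels from $M$ Brier scores is $\Theta(2^{-N/M}N^{-1/(2M)}M^{-1/2})$.

\section{Conclusion}
We determined, to within $O(1)$ bits, the precision at which two or more log-loss scores reveal all the labels, apart from a narrow transition to coin weighing. Attaining it requires interaction, since one answer can be used to undo the concentration of the next score. At $M=1$ our formula becomes the Erd\H{o}s--Moser bound. Our construction attains that bound only with the help of a second form $R$ that depends on the first answer. Whether a single query can attain it remains open.

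\appendix
\section{Missing Details from Section~\ref{sec:two}}\label{app:first}
We prove Theorem~\ref{thm:first}. The low digits of $F$ express the labels as functions of an unknown \emph{seed}, which has $\Theta(m^{3/2})$ possible values. The high digits cut these down to a list of $O(m)$ seeds, which is the gain of $\sqrt m$. The form $R$ then separates the list. Throughout, $m$ is sufficiently large in terms of $K$.

\subsection{Construction of the First Query}
Fix $\lambda\in(0,1/12]$, depending only on $K$, so small that
\begin{equation}\label{eq:lambda}
4\lambda\ln(1+1/\lambda)<\ln\big(1+1/(2K)\big).
\end{equation}
Put $\mu=K^{-6/\lambda}/33$ and $T=16K^{11}$, and define
\begin{gather*}
L=\lfloor\lambda m\rfloor,\qquad t=\lfloor\log(\mu L^{3/2})\rfloor,\qquad h=\lceil\log m\rceil,\qquad n_1=K^2t^3,\\
\rho=3h,\qquad s=\rho-1-\lceil\log(4(T+1)L)\rceil.
\end{gather*}
We use the following disjoint groups of labels: a seed $\zeta$ of $t$ labels, a vector $\xi$ of $n_1$ labels, numbers $x,x'$ of $m+h$ digits each, a number $z$ of $h$ digits, and a number $z'$ of $s$ digits. Thus $n_0=t+s+n_1+2m+3h$. The number $z'$ will occur only in $R$.

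Split $\xi$ into $(Kt)^2$ numbers $\xi^{i,c,i',c'}$ of $t$ digits, one for each choice of seed positions $i,i'$ and classes $c,c'$. Let $V$ be the concatenation of the records
\begin{equation}\label{eq:pair}
\xi^{i,c,i',c'}+[\zeta_i=c]+[\zeta_{i'}=c'].
\end{equation}
Its size is $(K^t+2)^{(Kt)^2}\le K^{n_1+1}$.

For $0\le j<m$, let $C_j$ and $C'_j$ be forms on $\xi$ whose table entries are uniform in $\{0,\dots,K-1\}$, and let $G_j$ be uniform in $\{0,\dots,K^h-1\}$. All these choices are independent. With $\chi(c)=[c=0]-[c=1]$, put
\[
U=x+\sum_{j<m}K^jC_j(\xi),\qquad
U'=x'+\sum_{j<m}K^jC'_j(\xi),\qquad
H=z+\sum_{j<m}G_j\,\chi(x_j).
\]
Since $n_1\le K^h$, both $U$ and $U'$ are records of size $K^{m+h+1}$. Concatenate $V,U,U'$ into a record of size $Q=K^{n_1+2m+2h+3}$, and let $F$ be this record plus $QH$. Then $\|F\|\le3QK^h\le K^\alpha$, where $\alpha=n_1+2m+3h+5$. We have $\alpha,\rho,n_0\le3m$ and
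\[
n_0-\alpha-\rho=t+s-\rho-5=\tfrac32\log m-\log m-O(1),
\]
as the theorem requires.

The value of $F$ determines the values $v,u,u',\eta$ of $V,U,U',H$. Given $v$ and any seed $\zeta$, define $\xi_v(\zeta)$ by solving \eqref{eq:pair} modulo $K^t$. Define
\[
X_j(\zeta)=\chi\Big(\text{digit $j$ of }\ u-\sum_{i<m}K^iC_i(\xi_v(\zeta))\Big),
\]
and define $X'_j(\zeta)$ in the same way from $u'$ and the $C'_i$. For the true seed these equal $\chi(x_j)$ and $\chi(x'_j)$. So the true seed belongs to the \emph{list}
\[
\Lambda(v,u,\eta)=\Big\{\zeta:\ 0\le\eta-\sum_{j<m}G_jX_j(\zeta)<K^h\Big\}.
\]
Once the seed is known, the value of $F$ gives $\xi,x,x'$ and $z$.

In the union bounds below, $v$ ranges over the values of $V$, while $u,u'$ range over $\{0,\dots,K^{m+h+1}-1\}$ and $|\eta|\le(m+1)K^h$. These ranges do not depend on the random choices. There are at most $K^{2m}$ triples $(v,u,\eta)$ and at most $K^{2m}$ values of $u'$. We regard $X$ and $X'$ as matrices with one row per seed and with columns $X_j$ and $X'_j$.

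\subsection{Independence within a Column}

\begin{lemma}\label{lem:four}
Fix $v$ and $u$. Conditionally on $C_0,\dots,C_{j-1}$, the entries of $X_j$ are four-wise independent, and each is distributed as $\chi$ of a uniform digit.
\end{lemma}
\begin{proof}
We first show that each product $[\zeta_i=c][\zeta_{i'}=c']$ is a form on $\xi_v(\zeta)$. The product equals $[w=2]$, where $w\in\{0,1,2\}$ is the sum of the two indicators in \eqref{eq:pair}. If $K\ge3$, the lowest digit of $\xi^{i,c,i',c'}$ determines $w$. If $K=2$, the three values of $w$ give three distinct values of the lowest two digits, and every integer function on three points of $\{0,1\}^2$ extends to a form.

Next, in any set of at most four seeds, some such product equals one on exactly one seed. This is clear for a single seed. Otherwise choose a position where the seeds do not all agree, and a class that one or two of them take there. If two do, separate them by a second position.

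Removing the isolated seed and repeating, we obtain forms whose values on the given seeds make a unitriangular matrix. Evaluation at four distinct seeds is therefore a surjective homomorphism from tables modulo $K$ onto $(\mathbb Z/K\mathbb Z)^4$. Hence the residues $C_j(\xi_v(\zeta))\bmod K$ are uniform and four-wise independent. The digit that defines $X_j(\zeta)$ is congruent modulo $K$ to
\[
\Big\lfloor K^{-j}\Big(u-\sum_{i<j}K^iC_i(\xi_v(\zeta))\Big)\Big\rfloor-C_j(\xi_v(\zeta)),
\]
and the conditioning fixes the first term.
\end{proof}

\begin{lemma}\label{lem:proj}
Fix $v$, $u$, a set $E$ of seeds and $r\ge4K$, and restrict the columns $X_j$ to $E$. For each $j$, let $\Pi_j$ be an orthogonal projection on $\mathbb R^E$ of rank at least $r$, determined by $C_0,\dots,C_{j-1}$. The probability that $\|\Pi_jX_j\|_2^2<r/K$ for at least $m/2$ indices $j$ is at most $(16K/r)^{m/2}$. The same holds for $X'$, with $u'$ and the $C'_i$.
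\end{lemma}
\begin{proof}
Condition on $C_0,\dots,C_{j-1}$, and let $\Pi=\Pi_j$ have rank $r'$. The entries of $X_j$ have mean zero, and their second and fourth moments equal $\kappa=2/K$. By Lemma~\ref{lem:four}, $X_j^\top\Pi X_j$ has mean $\kappa r'$ and variance
\[
(\kappa-\kappa^2)\sum_a\Pi_{aa}^2+2\kappa^2\sum_{a\ne b}\Pi_{ab}^2\le2\kappa r'.
\]
By Chebyshev's inequality, it is less than $\kappa r'/2=r'/K$ with probability at most $4K/r'\le4K/r$. Multiply these conditional bounds over a fixed set of $\lceil m/2\rceil$ indices, and sum over the at most $2^m$ such sets.
\end{proof}

\subsection{Every List is Short}
Write $X_I$ for the matrix formed by the rows of $X$ in a set $I$ of seeds.

\begin{lemma}\label{lem:volume}
With probability at least $1-K^{-m}$, for all $v$ and $u$, every set $E$ of $2L$ seeds contains a set $I$ of $L$ seeds with $\det(X_IX_I^\top)\ge(L/4)^L$.
\end{lemma}
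\begin{proof}
Restrict the columns to $E$ and put $S_j=\sum_{i<j}X_iX_i^\top$. Let $\Pi_j$ project onto $L$ orthonormal eigenvectors of $S_j$ with the smallest eigenvalues. There are at most $K^{2Lt}\le m^{3L}\le m^{m/4}$ sets $E$. By Lemma~\ref{lem:proj}, except with probability
\[
K^{2m}\,m^{m/4}\,(16K/L)^{m/2}\le K^{-m},
\]
every triple $(v,u,E)$ has more than $m/2$ indices with $\|\Pi_jX_j\|_2^2\ge L/K$. Assume that this holds.

Suppose that $S_m$ has $L$ eigenvalues that are at most $L$. Then so does every $S_j\preceq S_m$. At each of the above indices we get
\[
X_j^\top(L\,\mathrm{Id}+S_j)^{-1}X_j\ge\|\Pi_jX_j\|_2^2/(2L)\ge1/(2K).
\]
Adding $X_jX_j^\top$ multiplies $\det(L\,\mathrm{Id}+S_j)$ by one plus the left side. Hence
$\det(\mathrm{Id}+S_m/L)\ge(1+1/(2K))^{m/2}$.
On the other hand $\operatorname{tr}S_m\le2Lm$, so the inequality of arithmetic and geometric means gives
\[
\det(\mathrm{Id}+S_m/L)\le(1+m/L)^{2L}\le(1+1/\lambda)^{2\lambda m}.
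\]
These two bounds contradict \eqref{eq:lambda}.

So at least $L$ eigenvalues of $S_m=X_EX_E^\top$ exceed $L$. The sum of its principal $L\times L$ minors is the $L$th elementary symmetric function of its eigenvalues, and is therefore at least $L^L$. There are at most $4^L$ such minors.
\end{proof}

We use the following theorem of \citet{Ba89}: every section of the unit cube in $\mathbb R^m$ by an affine subspace of codimension $L$ has $(m-L)$-dimensional volume at most $2^{L/2}$. (It is stated there for central sections, which are the largest among their parallels by the Brunn--Minkowski inequality.)

\begin{lemma}\label{lem:short}
With probability at least $1-2K^{-m}$, every list has fewer than $2L$ seeds.
\end{lemma}
\begin{proof}
Fix forms $C_j$ satisfying the conclusion of Lemma~\ref{lem:volume}. It suffices to show that, except with probability $K^{-m}$ over the $G_j$, no list contains a set $I$ as in that lemma.

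Fix $(v,u,\eta)$ and such an $I$. Write $G_j=\lfloor K^hg_j\rfloor$, where $g$ is uniform in $[0,1)^m$. If $I\subseteq\Lambda(v,u,\eta)$, then every coordinate of $X_Ig$ is within $1+m/K^h\le2$ of $\eta/K^h$. The density of $X_Ig$ at a point is the volume of a section of the cube divided by $\det(X_IX_I^\top)^{1/2}$. By Ball's theorem, the event therefore has probability at most
\[
4^L\,2^{L/2}\,(4/L)^{L/2}\le(12/\sqrt L)^L.
\]
There are at most $(eK^t/L)^L$ sets $I$. Since $L\ge\lambda m/2$, the union bound is at most
\[
K^{2m}\big(12eK^t/L^{3/2}\big)^L\le K^{2m}(33\mu)^L=K^{2m-6L/\lambda}\le K^{-m}.\qedhere
\]
\end{proof}

\subsection{Every List can be Separated}

\begin{lemma}\label{lem:rank}
With probability at least $1-3K^{-m}$, every list $\Lambda=\Lambda(v,u,\eta)$ has fewer than $2L$ seeds and satisfies $\operatorname{rank}X'_\Lambda>|\Lambda|-T$ for every $u'$.
\end{lemma}
\begin{proof}
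Fix the $C_j$ and $G_j$ so that the conclusion of Lemma~\ref{lem:short} holds. This fixes all the lists and leaves the $C'_j$ random. Fix $(v,u,\eta,u')$. We may assume that $|\Lambda|\ge T$.

Let $\Pi_j$ project onto the orthogonal complement of $X'_0,\dots,X'_{j-1}$ in $\mathbb R^\Lambda$ if that complement has dimension at least $T$, and let $\Pi_j$ be the identity otherwise. If $\operatorname{rank}X'_\Lambda\le|\Lambda|-T$, the first case always occurs. Then $\Pi_jX'_j\ne0$ only when column $j$ increases the rank, which happens fewer than $2L\le m/2$ times. By Lemma~\ref{lem:proj}, this has probability at most $(16K/T)^{m/2}=K^{-5m}$. Now sum over the at most $K^{4m}$ quadruples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Assume the conclusion of Lemma~\ref{lem:rank}. Given the value of $F$, compute its list $\Lambda$ by trying all $K^t\le m^{3/2}$ seeds. Choose a nonzero minor of $X'_\Lambda$ of the largest possible order (the empty minor being $1$). Its absolute value is at most $(2L)!\le m^m$, so it has at most $m$ prime divisors greater than $m$. By the Prime Number Theorem, the interval $(K^{\rho-1},K^\rho]$ contains more than $m$ primes, all greater than $m$. Let $p$ be one that does not divide the minor.

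For $\zeta\in\Lambda$, let $y_\zeta\in\mathbb F_p^{m+t}$ consist of the entries $X'_j(\zeta)$ followed by the labels of $\zeta$. These vectors are distinct, and all but fewer than $T$ of them form a basis $b_1,\dots,b_r$ of their span. We construct a linear functional $\psi$ such that
\begin{equation}\label{eq:sep}
\psi(y_\zeta-y_{\zeta'})\notin\{0,\pm1,\dots,\pm(K^s-1)\}\qquad\text{for all distinct }\zeta,\zeta'\in\Lambda.
\end{equation}

Choose $\psi(b_1),\psi(b_2),\dots$ in turn. Assign each unordered pair of seeds to the step $i$ for which $b_i$ is the last basis vector occurring in $y_\zeta-y_{\zeta'}$. Such a pair forbids $2K^s-1$ values of $\psi(b_i)$. Step $i$ receives $i-1<2L$ pairs of basis vectors, and there are at most $2TL$ other pairs in total. So fewer than $4(T+1)LK^s\le K^{\rho-1}<p$ values are forbidden, and a permitted value exists. Finally, extend $\psi$ linearly to $\mathbb F_p^{m+t}$.

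Let $R$ be the form
\[
z'+\psi\big(\chi(x'_0),\dots,\chi(x'_{m-1}),\zeta_1,\dots,\zeta_t\big),
\]
with all its table entries reduced to $\{0,\dots,p-1\}$. On the true labeling, $R\equiv z'+\psi(y_\zeta)\pmod p$ with $0\le z'<K^s$. By \eqref{eq:sep}, this residue determines $\zeta$ and $z'$. The value of $F$ then gives the remaining labels. Since $p=O(m^3)$, every step takes time polynomial in $m$.
\end{proof}

\end{document}
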